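# The Exact Sure Screening Threshold of Tournament Screening with High Dimensional Feature Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Tournament screening (TS) splits $P$ features at random into groups, keeps those chosen by LASSO or SCAD in each group, and repeats until $K$ remain. Chen and Chen proved that a group retains its causal features when their number and effects are fixed and $P$ is polynomial in the sample size $n$. We determine, with its constant, the smallest effect size that guarantees the survival of all $s$ causal features through the whole tournament. It is

$$n^{-1/2}\max\Big\{\tau\Big(\sqrt{2\ln \tfrac PM}+\sqrt{2\ln s}\Big),\ \sigma\Big(\sqrt{2\ln\tfrac{P}{K-s+1}}+\sqrt{2\ln s}\Big)\Big\},$$

where $M$ features enter the last stage, $\sigma^2$ is the error variance and $\tau^2$ bounds the variance of the response. The threshold is the same for both penalties and for all independent sub-Gaussian features. It allows $\ln P=o(n)$ and, with small quotas in the early stages and a smooth error density, $s=o(n/\ln P)$. For normal data, no split-and-merge procedure has a lower threshold, whatever rule it uses within the groups. When $K=P^{o(1)}$, TS is optimal among all procedures if and only if $1-\sigma^2/\tau^2\le\lim\ln M/\ln P$.

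**Keywords:** Feature selection, Minimax threshold, Penalized likelihood, Small-$n$-large-$P$, Split and merge, Sure screening.

## 1 Introduction

When candidate features far outnumber observations, most of them are usually discarded before a model is chosen. A causal feature lost at this step cannot be recovered. Fan and Lv (2008) therefore required a screening procedure to retain all causal features with probability tending to one, which they called sure screening. Procedures with this property can be compared by how weak the causal effects are allowed to be.

The simplest procedure, sure independence screening (SIS), ranks features by their marginal correlation with the response. It treats the other causal features as noise. Its requirement on the effects is thus governed by the variance of the response rather than that of the error; see Fletcher et al. (2009) and Roy et al. (2022).

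Precise results are also known for methods that fit all features jointly. Wainwright (2009) found the sample size at which the LASSO of Tibshirani (1996) recovers the causal set. Genovese et al. (2012) and Ji and Jin (2012) derived phase diagrams for effects of comparable size, and Butucea et al. (2018) found the exact recovery boundary for normal means. The two-step selector of Ndaoud and Tsybakov (2020) matches the sufficient conditions for exhaustive search, and that of Roy et al. (2022) attains the optimal constant in very sparse models.

Less is known when features are examined only in groups. Chen and Chen (2009) introduced TS, which applies LASSO or the SCAD of Fan and Li (2001) to random groups in successive stages. Their theorem concerns one group, bounded independent features and $P=O(n^\kappa)$, and its proof treats the number and effects of the causal features as fixed. Song and Liang (2015) proved consistency of a Bayesian split-and-merge procedure. Wang et al. (2016) decorrelate the whole design before splitting it, which allows correlated features. They obtain sign consistency when $s^2\ln P\lesssim n$ and the effects exceed a sufficiently large multiple of $\tau\sqrt{\ln P/n}$. To our knowledge, no sharp threshold has been established for any of these procedures.

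In this article we find the sharp threshold of the complete multi-stage TS, proving both sufficiency and necessity. We show that it is also the minimax threshold over all split-and-merge procedures. This identifies when screening in groups loses nothing against the best procedure with access to all the data, and it quantifies the advantage of TS over SIS.

The main difficulty is that, after the first stage, the groups depend on the data. For small quotas we use a coherence argument in the manner of Lounici (2008). For a large final quota we show that each column affects the list of finalists through few bits. We then combine the description length principle of Dwork et al. (2015) with a leave-one-out argument of the kind used by Javanmard and Montanari (2018). Necessity rests on a supermartingale running through the stages. Its least favourable configuration mixes strong and weak effects, as in the study of SIS by Roy et al. (2022).

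Section 2 defines the procedure and states the threshold. Section 3 gives lower bounds for other procedures, §4 evaluates the formulas, and §5 notes what remains open. All proofs are in the Appendix.

## 2 TS and its sure screening threshold

Consider the model

$$y=X\beta+\epsilon, \tag{1}$$

where $X$ is $n\times P$ with columns $x_1,\dots,x_P$ and the errors have variance $\sigma^2$. Let $\mathcal S_0=\{j:\beta_j\neq0\}$. For fixed $\tau>\sigma>0$ and for $a>0$, put

$$\mathcal B(s,a)=\Big\{\beta:\ |\mathcal S_0|=s,\ \min_{j\in\mathcal S_0}|\beta_j|\ge a,\ \sigma^2+\|\beta\|^2\le\tau^2\Big\}.$$

In a group $G$ of features, TS uses the criterion $\|y-Xb\|^2+n\sum_{j\in G}p_\lambda(|b_j|)$ with $b$ supported in $G$. Write $\theta=\lambda/2$ and $\psi_\theta=p'_\lambda/2$. For the $L_1$ penalty, $\psi_\theta(t)=\theta$. For SCAD with parameter $a_0>2$,

$$\psi_\theta(t)=\min\{\theta,\ (2a_0\theta-t)_+/(2a_0-2)\}.$$

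Let $\Psi_\theta(0)=[-\theta,\theta]$ and $\Psi_\theta(t)=\{\psi_\theta(|t|)\,\mathrm{sgn}\,t\}$ for $t\ne0$. The point $b$ is stationary if

$$g_l:=x_l'(y-Xb)/n\in\Psi_\theta(b_l)\qquad\text{for all } l\in G. \tag{2}$$

A *match with quota $q$* selects a set $W\subset G$ of $q$ *winners*. For some $\theta\ge0$ there must be a stationary point $b$ supported in $W$, with $|g_l|=\theta$ whenever $l\in W$ and $b_l=0$. The support of any local or global minimizer with exactly $q$ nonzero components qualifies, so the tuning rule of Chen and Chen is covered. The clause about zero components only resolves ties.

The choice among qualifying sets may follow any measurable rule based on $y$ and the columns in $G$. We show that, with probability tending to one, every group has a qualifying set. A group without one returns its first $q$ features.

The procedure has $T\ge2$ stages and starts with all $P_1=P$ features.

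**Stages $t<T$:** Partition the $P_t$ surviving features uniformly at random into $J_t$ groups whose sizes differ by at most one. Hold a match with quota $k$ in each group. The $P_{t+1}=kJ_t$ winners survive.

**Final stage:** Hold one match with quota $K$ among the $M=P_T$ finalists. Its winners form $\mathcal S^*$.

The numbers $J_t$ are nonrandom, with $P_{t+1}\le P_t/2$ and $M\ge2K$. The original TS with group size $n_g\ge2K$ has $k=K$ and $J_t=\lfloor P_t/n_g\rfloor$. All these sizes, as well as $s$ and $a$, may depend on $n$. We use three conditions.

**(C1)** The entries $x$ of $X$ are independent with mean 0 and variance 1, and $Ee^{tx}\le e^{c_0t^2}$ for all $t$ and a fixed $c_0$. The errors are independent of $X$ and are i.i.d. from a fixed distribution with mean 0 and variance $\sigma^2$.

**(C2)** $P\ge n$, $1\le s\le K$, $k\le K$ and $kK\ln P=o(n)$. Moreover, either $k\ge s$ or $k\ln(M/s)/\ln n\to\infty$.

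**(C3)** Either $K^2\ln P=o(n)$, or the errors have a positive density $f$ with $\int f(u-t)^2/f(u)\,du\le e^{c_1t^2}$ for all $t$ and a fixed $c_1$.

Define

$$\Lambda_1=\tau\Big(\sqrt{2\ln\tfrac PM}+\sqrt{2\ln s}\Big),\quad \Lambda_2=\sigma\Big(\sqrt{2\ln\tfrac P{K-s+1}}+\sqrt{2\ln s}\Big),\quad \Lambda=\max(\Lambda_1,\Lambda_2). \tag{3}$$

For a procedure with output $\mathcal S^*$, let $\pi_n=\inf_{\beta\in\mathcal B(s,a)}\Pr(\mathcal S_0\subseteq\mathcal S^*)$.

**Theorem 1:** *Assume (1) and (C1)–(C3), and fix $\delta>0$. For TS with the $L_1$ or the SCAD penalty, the following hold as $n\to\infty$.*

*(i) If $\sqrt n\,a\ge\Lambda+\delta\sqrt{\ln P}$, then $\pi_n\to1$.*

*(ii) Suppose also that $s\ge2$ and $M\le P^{1-c}$ for a fixed $c>0$. If $\sqrt n\,a\le\Lambda-\delta\sqrt{\ln P}$, then $\pi_n\le\min(3/4,\,2k/M)+o(1)$.*

Under the assumptions of (ii), $\Lambda$ has order $\sqrt{\ln P}$, so the transition occurs at $a=\{1+o(1)\}\Lambda/\sqrt n$. The term $\Lambda_1$ comes from the preliminary stages, where causal features in other groups act as noise. The term $\Lambda_2$ comes from the final. The group sizes and the number of stages enter only through $M$.

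For the original TS, (C2) and (C3) reduce to $P\ge n$, $s\le K$ and $K^2\ln P=o(n)$. The errors then need only a finite variance, and for fixed $K$ the whole range $\ln P=o(n)$ is allowed. Taking $K=s$ gives exact recovery.

A smaller preliminary quota permits many more causal features. The density condition in (C3) holds for normal errors and whenever $\ln f$ is Lipschitz, as for Laplace, logistic and Student errors. If $M\ge sn^c$ for some $c>0$, then $k$ may grow arbitrarily slowly, and every $s=o(n/\ln P)$ is covered. This is nearly the full range, since $\mathcal B(s,a)$ is empty for $a\asymp\sqrt{\ln P/n}$ unless $s=O(n/\ln P)$.

## 3 TS versus other screening procedures

A *split-and-merge procedure* partitions the features, independently of the data, into $J\ge2$ blocks whose sizes differ by at most one. Each block nominates some of its features by an arbitrary rule based on $y$ and its own columns. At most $M$ features are nominated in total, and at most $K$ of them are retained by an arbitrary rule. No limit is placed on computation.

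**Theorem 2:** *Assume (1), (C1)–(C3), $s\ge2$ and $M\le P^{1-c}$, and fix $\delta>0$.*

*(i) For SIS, which retains the $K$ features with the largest $|x_l'y|/\|x_l\|$, we have $\pi_n\to0$ if $\sqrt n\,a\le(\tau/\sigma)\Lambda_2-\delta\sqrt{\ln P}$.*

*(ii) With normal errors, every procedure retaining at most $K$ features has $\pi_n\to0$ if $\sqrt n\,a\le\Lambda_2-\delta\sqrt{\ln P}$.*

*(iii) With normal errors and normal features, every split-and-merge procedure has $\pi_n\le1/J+o(1)$ if $\sqrt n\,a\le\Lambda-\delta\sqrt{\ln P}$.*

Parts (i) and (ii) are versions, for lists of size $K$, of exact recovery bounds in the works cited in §1. They serve as benchmarks.

TS with $T=2$ is a split-and-merge procedure. Part (iii) and Theorem 1 therefore show that $\Lambda$ is the minimax threshold of that class. With more stages, TS attains the same threshold using much smaller groups. Whenever $\Lambda_1\le\Lambda_2$, part (ii) shows that TS is optimal among all procedures under normal errors.

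## 4 Numerical illustration

Let $R^2=1-\sigma^2/\tau^2$, the largest proportion of variance explained in $\mathcal B(s,a)$. Suppose $K=P^{o(1)}$ and $M=P^{m+o(1)}$ with $0\le m<1$. Then

$$\Lambda^2\sim2\sigma^2\ln P\cdot\max\Big\{1,\frac{1-m}{1-R^2}\Big\}.$$

Thus, with normal errors, TS is optimal among all procedures exactly when $R^2\le m$. It is strictly better than SIS whenever $m>0$. Table 1 is computed from these formulas and involves no simulation.

Table 1: Limiting value of $na^2/(2\sigma^2\ln P)$ needed for sure screening.

| $R^2$ | SIS (lower bound) | TS, $m=1/4$ | TS, $m=1/2$ | TS, $m=3/4$ |
|---|---|---|---|---|
| 0.25 | 1.33 | 1 | 1 | 1 |
| 0.50 | 2 | 1.5 | 1 | 1 |
| 0.75 | 4 | 3 | 2 | 1 |
| 0.90 | 10 | 7.5 | 5 | 2.5 |

The original schedule does not control $M$. If $n_g=qK$ for an integer $q>2$, then $P=Kq^{T}$ gives $M=n_g$, whereas $P=2Kq^{T-1}$ gives $M=2K$. In the second case $m=0$, and the threshold rises to the SIS bound. The groups should therefore be arranged so that the final is as large as computation permits.

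## 5 Concluding remarks

The cost of screening in groups is determined by the size of the final and the proportion of variance explained. Within split-and-merge procedures, replacing LASSO or SCAD by another rule cannot reduce it.

Three cases are not covered. Like the theorem of Chen and Chen, our results assume independent features. With equal quotas $k=K$ they require $K=o(\sqrt{n/\ln P})$, and larger $K$ is handled only with $k<K$. Finally, Theorem 2(iii) does not treat arbitrary rules combined with repeated redrawing of the groups. For that format, necessity is proved for LASSO and SCAD.

## Appendix

### Preliminary results

Put $L=\ln P$, $r=\sqrt{L/n}$ and $\Gamma=X'X/n-I$. Let $\eta=Kr$ under the first alternative in (C3), and $\eta=\sqrt{kK}\,r$ otherwise. Then $\max(k,\sqrt K)\,r\le\eta\to0$. Also $T\le\log_2P$, so $sT=o(n)$.

It suffices to consider sequences of parameters and to argue along subsequences. We may therefore assume that the limits

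$$\alpha_1=\lim\sqrt{\tfrac{2}{L}\ln\tfrac PM},\qquad \alpha_2=\lim\sqrt{\tfrac 2L\ln\tfrac P{K-s+1}},\qquad \gamma=\lim\sqrt{\tfrac 2L\ln s}$$

exist. The positive constants $C,c$ may change from line to line, and "w.h.p." means with probability tending to one.

For $A\subseteq\mathcal S_0$, let $\beta_A$ agree with $\beta$ on $A$ and vanish elsewhere. Define

$$e^A=y-X\beta_A,\qquad \sigma_A^2=\sigma^2+\|\beta-\beta_A\|^2,\qquad \xi^A=X'e^A/n,\qquad z^A=\beta_A+\xi^A.$$

Call $l$ *free* for $A$ if $l\notin\mathcal S_0\setminus A$. The free columns are independent of each other and of $e^A$.

**Lemma 1:** *Let $\mathcal A$ be a family of at most $n$ subsets of $\mathcal S_0$, independent of the data. The following hold w.h.p.*

*(a) $\|y\|^2\le Cn$, and $\|\Gamma_{DD}\|_{\rm op}\le C\sqrt{|D|}\,r$ for all $D$ with $|D|\le2K+1$. In particular, $|\Gamma_{jl}|\le Cr$ for all $j,l$.*

*(b) $|\xi_l^A|\le Cr$ for all $A\in\mathcal A$ and all $l$ free for $A$.*

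*(c) For each fixed nonempty open interval $\mathcal I$, uniformly over these $A$ and $l$,*

$$\Pr\{\xi_l^A/(\sigma_Ar)\in\mathcal I\mid e^A\}=P^{-\inf_{u\in\mathcal I}u^2/2+o(1)}.$$

*Proof.* An $n\times d$ matrix $Z$ with independent, isotropic, uniformly sub-Gaussian rows satisfies $\|Z'Z/n-I\|_{\rm op}\le\max(\omega,\omega^2)$ with probability at least $1-2e^{-ct^2}$, where $\omega=(C\sqrt d+t)/\sqrt n$ (Vershynin, 2012, Theorem 5.39 and Remark 5.40). Take $t^2$ to be a large multiple of $dL$. Summing over the at most $P^d$ sets of each size $d$ gives the bound on $\Gamma$.

Add the empty set to $\mathcal A$, and write $e^A=\epsilon+h$. The $h_i$ are independent, uniformly sub-Gaussian and independent of $\epsilon$. Condition on $\epsilon$, with $\|\epsilon\|^2\le Cn$. By Markov's inequality for fourth moments, each of $\sum h_i^2/n$, $\sum h_i^4/n$ and $h'\epsilon/n$ is within $n^{-1/8}$ of its mean except with probability $O(n^{-3/2})$. Moreover,

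$$(e_i^A)^2\,1\{|e_i^A|>r^{-1/2}\}\le16rh_i^4+4\epsilon_i^2\,1\{2|\epsilon_i|>r^{-1/2}\}.$$

Since $E\epsilon_1^2<\infty$, w.h.p. all $A\in\mathcal A$ satisfy

$$\|e^A\|^2=n\sigma_A^2+o(n),\qquad \sum_i(e_i^A)^2\,1\{|e_i^A|>r^{-1/2}\}=o(n), \tag{4}$$

with a common deterministic bound on the $o(n)$ terms. This gives $\|y\|^2\le Cn$. It also gives (b), by a conditional sub-Gaussian tail bound and a union bound.

Each entry $x$ satisfies $0\le\ln Ee^{ux}\le c_0u^2$, and $\ln Ee^{ux}=u^2/2+O(|u|^3)$ uniformly for $|u|\le1$. Put $\zeta=\xi_l^A/(\sigma_Ar)$, so that $L\zeta=(r/\sigma_A)\sum_ix_{il}e_i^A$. Splitting this sum at $|e_i^A|=r^{-1/2}$ and using (4), we obtain

$$L^{-1}\ln E(e^{tL\zeta}\mid e^A)\to t^2/2\qquad\text{for every real }t.$$

By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), this limit implies the large deviation principle with speed $L$ and rate $u^2/2$, which is (c). The argument applies to every sequence of free columns and of vectors satisfying (4), so the conclusion is uniform. ∎

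From now on we work on the event in (a), with $n$ so large that $\|\Gamma_{DD}\|_{\rm op}\le1/4$ for $|D|\le2K+1$. Both penalties satisfy

$$0\le\psi_\theta(t)\le\theta=\psi_\theta(0),\qquad |\psi_\theta(t)-\psi_{\vartheta}(u)|\le|t-u|/2+2|\theta-\vartheta|. \tag{5}$$

In particular, $t\mapsto\Psi_\theta(t)+t/2$ is monotone. A stationary point has $b'g\ge0$, and hence $\|Xb\|\le\|y\|$. If it has at most $K$ nonzero components, it follows that $\|b\|\le C$ and $\max_l|g_l|\le C$.

We check that winners exist for every $G$ and every quota $q\le K$ with $q<|G|$. Consider the values $\theta\ge0$ that admit a stationary point with at most $q$ nonzero components. They include all large $\theta$, and they form a closed set because these points are bounded and the graph of $\Psi$ is closed. Take the least such $\theta$ and a corresponding $b$, and put

$$D=\{l\in G:b_l\ne0\text{ or }|g_l|=\theta\}.$$

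If $\theta=0$, then $D=G$. Suppose $\theta>0$ and $|D|\le q$. The criterion restricted to $D$ is strongly convex, so its unique minimizer is $b$ and varies continuously with $\theta$. The strict inequalities $|g_l|<\theta$ on $G\setminus D$ then persist when $\theta$ is lowered slightly, which contradicts minimality. Hence $|D|>q$, and any $q$-set between the support of $b$ and $D$ qualifies.

Now consider any match, and put $v=b+g$ on $G$. By (2) and (5),

$$|v_w|\ge\theta\ge|v_l|\qquad\text{for every winner }w\text{ and loser }l. \tag{6}$$

In particular, $\theta\le C$. For $A\subseteq G\cap\mathcal S_0$ and $\Delta=b-\beta_A$, the following identities hold on $G$:

$$v=z^A-\Gamma\Delta,\qquad \Delta=\xi^A-g-\Gamma\Delta. \tag{7}$$

Say that the match is *ranked by $z^A$* if every winner $w$ with $|\beta_{A,w}|=O(r)$ and every loser $l$ satisfy

$$|z_w^A|\ge|z_l^A|-C\eta(r+|\beta_{A,l}|). \tag{8}$$

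When $\max_{l\in G}|\xi_l^A|\le Cr$, a sufficient condition is

$$|(\Gamma\Delta)_l|\le C\eta(\theta+r)(1+|\beta_{A,l}|/r)\qquad\text{for all }l\in G. \tag{9}$$

Indeed, (6), (7) and (9) at $w$ give $\theta\le Cr+C\eta(\theta+r)$, so $\theta\le Cr$. The same three relations then give (8).

**Lemma 2:** *Suppose a match has quota $q\le\eta/r$. If $A\subseteq G\cap\mathcal S_0$, $|A|\le q$ and $\max_{l\in G}|\xi_l^A|\le Cr$, then the match is ranked by $z^A$.*

*Proof.* The vector $\Delta$ has at most $2q$ nonzero components, so $\|\Gamma\Delta\|_\infty\le C\eta\|\Delta\|_\infty$. The second identity in (7) gives $\|\Delta\|_\infty\le C(\theta+r)$, and (9) follows. ∎

Lemma 2 is deterministic, so it applies to every preliminary match however its group was formed. The final needs a separate argument.

**Lemma 3:** *W.h.p., if the set $F$ of finalists contains $\mathcal S_0$, then the final is ranked by $z^{\mathcal S_0}$.*

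*Proof.* Under the first alternative in (C3), use Lemmas 1(b) and 2. Assume the second. Generate the partitions by applying independent random permutations to the ordered lists of survivors, and condition on these permutations. Fix a feature $l$, and let $X_{-l}$ denote the other columns.

*Step 1: there are few possible finals.* Every match not involving $l$ can be computed from $(y,X_{-l})$ once its group is known. So $F$ is determined by $(y,X_{-l})$ and the outcomes of the matches played by $l$. At stage $t$, a group has at most $m_t=\lceil P_t/J_t\rceil\le2kP_t/P_{t+1}$ members. As $P_t/P_{t+1}\ge2$, the number of outcome sequences taking $l$ to the final is at most

$$\prod_{t<T}\binom{m_t}k\le\prod_{t<T}(2eP_t/P_{t+1})^k\le\prod_{t<T}(P_t/P_{t+1})^{4k}\le P^{4k}.$$

Thus, if $l\in F$, then $F\setminus\{l\}$ belongs to a list of at most $P^{4k}$ sets determined by $(y,X_{-l})$.

*Step 2: a fit that does not use $x_l$.* Take $H$ in this list and $\vartheta\in\{0,1/n,\dots,n\}$. For $u$ supported in $H$ with at most $K$ nonzero components, define

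$$\rho(u)^2=\max_{D\subseteq H,\ |D|\le2K}\ \sum_{j\in D}\mathrm{dist}^2\big(x_j'(y-Xu)/n,\ \Psi_\vartheta(u_j)\big).$$

For two such vectors $u$ and $\tilde u$, the monotonicity noted after (5) and the Cauchy–Schwarz inequality give

$$\tfrac34\|u-\tilde u\|^2\le\|X(u-\tilde u)\|^2/n\le\tfrac12\|u-\tilde u\|^2+\{\rho(u)+\rho(\tilde u)\}\|u-\tilde u\|.$$

Hence

$$\|u-\tilde u\|\le4\{\rho(u)+\rho(\tilde u)\}. \tag{10}$$

Let $\tilde b=\tilde b(l,H,\vartheta)$ be the first such vector with rational coordinates, in a fixed enumeration, for which $\rho(\tilde b)<\inf\rho+r$. It exists because $\rho$ is continuous on each sign pattern, and it is a measurable function of $(y,X_{-l})$.

*Step 3: decoupling.* Let $U$ be a unit vector determined by $(y,X_{-l})$. Under the law in which $\beta_l$ is replaced by zero, $x_l$ is independent of $U$. Given $X$, the likelihood ratio of the true law to this one has second moment at most $\exp(c_1\beta_l^2\|x_l\|^2)$ under the latter, by (C3). The Cauchy–Schwarz inequality therefore gives, under the true law,

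$$\Pr(|x_l'U|>t,\ \|x_l\|^2\le2n)\le\sqrt2\exp\{c_1n\beta_l^2-t^2/(8c_0)\}.$$

Take $t^2=8c_0(c_1n\beta_l^2+9kL)$, so that the bound is $\sqrt2P^{-9k}$. There are at most $P^{4k+1}(n^2+1)\le P^{8k}$ triples $(l,H,\vartheta)$. So w.h.p. all of them satisfy

$$|x_l'X(\tilde b-\beta_{-l})|/n\le C(\sqrt k\,r+|\beta_l|)\,\|\tilde b-\beta_{-l}\|. \tag{11}$$

Here the subscript $-l$ sets coordinate $l$ to zero, and we used Lemma 1(a) to bound $\|X(\tilde b-\beta_{-l})\|$.

*Step 4: comparison with the actual fit.* Let $(b,\theta)$ be the fit in the final, $\Delta=b-\beta$ and $l\in F$. By (7) and Lemma 1,

$$\|\Delta\|\le C\sqrt K(\theta+r),\qquad |\Delta_l|\le C(\theta+r)+|(\Gamma\Delta)_l|. \tag{12}$$

Take $H=F\setminus\{l\}$ and the grid point $\vartheta$ nearest to $\theta$. For $j\in H$ we have $x_j'(y-Xb_{-l})/n=g_j+\Gamma_{jl}b_l$. So (5) gives $\rho(b_{-l})\le C\sqrt K(r|b_l|+1/n)$, and (10) gives

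$$\|b_{-l}-\tilde b\|\le C(\sqrt K\,r|b_l|+r).$$

Since $|b_l|\le C$, this and (12) imply $\|\tilde b-\beta_{-l}\|\le C\sqrt K(\theta+r)$. Now write

$$(\Gamma\Delta)_l=\Gamma_{ll}\Delta_l+x_l'X(b_{-l}-\tilde b)/n+x_l'X(\tilde b-\beta_{-l})/n.$$

By Lemma 1(a), the first two terms are together at most $C\eta(r+|\beta_l|+|\Delta_l|)$ in absolute value. By (11), the third is at most $C\eta(\theta+r)(1+|\beta_l|/r)$. Insert the bound on $|\Delta_l|$ from (12), and absorb $C\eta|(\Gamma\Delta)_l|$ into the left side. This proves (9). ∎

### Proof of Theorem 1(i)

Fix $d>0$ with $2\tau d<\delta$. Regard stage $t$ as having $P_t$ seats divided into groups. For every stage, assign seats to the causal features in advance, uniformly and independently of the data and of the other stages. As long as no causal feature has been lost, let the other survivors fill the vacant seats uniformly at random. This reproduces the law of TS up to and including the stage of the first loss, and we consider only those stages.

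Let $\mathcal A$ consist of the nonempty causal parts of all groups in this advance seating. It is independent of the data, and there are at most $sT$ pairs $(j,A)$ with $j\in A\in\mathcal A$. Since $sTP^{-(\gamma+d)^2/2+o(1)}\to0$, Lemma 1(c) shows that w.h.p.

$$|z_j^A|\ge|\beta_j|-\sigma_A(\gamma+d)r\qquad\text{for all }j\in A\in\mathcal A. \tag{13}$$

Consider a preliminary group with causal part $A\in\mathcal A$. Call a non-causal feature $l$ a *rival* if $|z_l^A|>\tau(\alpha_1+d)r$. Given $e^A$ satisfying (4), the non-causal features are rivals independently, each with probability at most $p=(M/P)P^{-d^2/4}$.

Given the data, the advance seating and the earlier stages, any $h$ specified non-causal features all sit in this group with probability at most $\{m_t/(P_t-s)\}^h\le(4k/M)^h$, where $m_t=\lceil P_t/J_t\rceil$. Thus the probability that (4) holds and the group has at least $h$ rivals is at most

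$$\binom Php^h(4k/M)^h\le\big(4ekP^{-d^2/4}/h\big)^h. \tag{14}$$

We claim that, w.h.p., in every such group the causal features and rivals together number at most $k$.

First suppose $k\ln(M/s)/\ln n\to\infty$. With $h=\lceil k/4\rceil$, the bound (14) is at most $P^{-ck}=o(1/n)$. The number of other causal features seated with a given one is hypergeometric, with mean at most $ks/M$. Chernoff's bound remains valid for sampling without replacement (Hoeffding, 1963). With $\varrho=4s/(3M)\le2/3$, it shows that this number reaches $3k/4$ with probability at most

$$(\varrho e^{1-\varrho})^{3k/4}\le(s/M)^{ck}=o(1/n).$$

By a union bound, w.h.p. every such group has $|A|-1<3k/4$ and fewer than $k/4$ rivals. This proves the claim in the first case.

Otherwise, by (C2) and $M\ge2s$, we may pass to a subsequence with $s\le k=O(\ln n)$. Take $h=1$ in (14). Since $sTkP^{-d^2/4}\to0$, w.h.p. no such group has a rival, and the claim again follows.

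Suppose a causal feature $j$ loses a preliminary match. By the claim, some winner is neither causal nor a rival. Lemma 2 and (13) give

$$(1-C\eta)|\beta_j|\le\{\tau(\alpha_1+\gamma+2d)+C\eta\}r.$$

For large $n$ this contradicts $|\beta_j|\ge\Lambda_1/\sqrt n+\delta r$. So w.h.p. all causal features reach the final.

By Lemma 1(c) and Markov's inequality, w.h.p. fewer than $K-s+1$ of all the non-causal features have $|z_l^{\mathcal S_0}|>\sigma(\alpha_2+d)r$. If a causal feature $j$ loses the final, there are at least $K-s+1$ non-causal winners, so one of them does not exceed this level. Lemma 3 and (13) give

$$(1-C\eta)|\beta_j|\le\{\sigma(\alpha_2+\gamma+2d)+C\eta\}r.$$

This contradicts $|\beta_j|\ge\Lambda_2/\sqrt n+\delta r$. ∎

### Proof of Theorem 1(ii)

In all the lower bounds $a=O(r)$, so we may assume $a/r\to\mu$. Note that $sa^2\to0$.

**Lemma 4:** *Let $A$ be a nonrandom, nonempty set of $P^{\gamma^2/2+o(1)}$ causal features with coefficient $a$, and let $\sigma_A\to\varsigma$. Let $N=P^{1-\alpha^2/2+o(1)}\ge1$, where $\alpha>0$ and $\mu<\varsigma(\alpha+\gamma)$. Fix a set of at least $P/4$ non-causal features. There are constants $0<u_1<u_2$ such that, w.h.p., some $j\in A$ has $|z_j^A|<u_1r$ and at least $NL$ features in the fixed set have $z_l^A>u_2r$.*

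*Proof.* Choose $(\mu-\varsigma\gamma)_+<u_1<u_2<\varsigma\alpha$. If $\mu<u_1$, any fixed $j\in A$ works, because $\xi_j^A=o_p(r)$.

Otherwise, there is an open interval $\mathcal I$ with $\inf_{t\in\mathcal I}|t|<\gamma$ on whose closure $|\mu+\varsigma t|<u_1$. By Lemma 1(c), the number of $j\in A$ with $\xi_j^A/(\sigma_Ar)\in\mathcal I$ has conditional mean at least $P^c$.

In both cases, the number of features in the fixed set with $z_l^A>u_2r$ has conditional mean at least $NP^c$. Each count is a sum of conditionally independent indicators, so Chebyshev's inequality completes the proof. ∎

The hypothesis of Theorem 1(ii) implies at least one of the following two cases. In each, $\mathcal S_0=\{1,\dots,s\}$ and the stated $\beta$ belongs to $\mathcal B(s,a)$ for large $n$.

*Case 1:* $\mu<\tau(\alpha_1+\gamma)$. Give coefficient $a$ to $A=\{2,\dots,s\}$, and put $\beta_1^2=\tau^2-\sigma^2-(s-1)a^2$. Let $V=\{2,\dots,P\}$ and $N=M$.

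*Case 2:* $\mu<\sigma(\alpha_2+\gamma)$. Give coefficient $a$ to $A=\mathcal S_0$. Let $V=\{1,\dots,P\}$ and $N=K-s+1$.

Lemma 4 applies in both cases, since $\alpha_2\ge\alpha_1>0$. We have

$$z_l^\emptyset-z_l^A=\Gamma_{ll}\beta_{A,l}+x_l'X\beta_{A\setminus\{l\}}/n.$$

The column $x_l$ is independent of $X\beta_{A\setminus\{l\}}$. A sub-Gaussian tail bound and Lemma 1(a) therefore give, w.h.p.,

$$\|z^\emptyset-z^A\|_\infty\le C\sqrt s\,ar=o(r). \tag{15}$$

In particular, $\max_{l\in V}|\xi_l^\emptyset|\le Cr$. Apply Lemma 2 with the empty set, and then (15). In every preliminary group contained in $V$, each winner $w$ and loser $l$ satisfy

$$|z_w^A|\ge|z_l^A|-o(r). \tag{16}$$

Condition on data for which these conclusions hold. Take $j$ from Lemma 4, and define

$$H=\{j\}\cup\{l\in V:|z_l^A|>(u_1+u_2)r/2\},\qquad Q=\{j\}\cup\{l\notin\mathcal S_0:z_l^A>u_2r\}.$$

Then $Q\subseteq H$ and $|Q|\ge NL$. Call a preliminary group *light* if it is contained in $V$ and has at most $k$ members of $H$. Inequality (16) has two consequences.

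- If $j$ wins in a group contained in $V$, then all members of $H$ in that group win, so the group is light.
- In a light group, every member of $Q\setminus\{j\}$ wins. Otherwise that member and all $k$ winners would belong to $H$.

Let $Q_t$ be the members of $Q$ entering stage $t$, and let $Q_t^\circ$ be those placed in light groups. Let $Y_t$ indicate that $j$ enters stage $t$ and that all its earlier groups were contained in $V$. By the two consequences, $Y_{t+1}=1$ implies $j\in Q_t^\circ\subseteq Q_{t+1}$.

Permuting the members of $Q_t$ among their seats does not change which groups are light. So, given a history with $Y_t=1$, symmetry yields

$$E\frac{Y_{t+1}}{|Q_{t+1}|}\le E\frac{1\{j\in Q_t^\circ\}}{|Q_t^\circ|}=\frac1{|Q_t|}\,E\sum_{l\in Q_t}\frac{1\{l\in Q_t^\circ\}}{|Q_t^\circ|}\le\frac1{|Q_t|},$$

where $0/0=0$. Thus $Y_t/|Q_t|$ is a supermartingale, and

$$\Pr(Y_T=1,\ |Q_T|\le N)\le N/|Q|\le1/L. \tag{17}$$

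In Case 2, sure screening implies $Y_T=1$. On the event of Lemma 3, it also implies that every member of $Q_T$ wins the final, because $j$ does. There are only $K-s$ non-causal winners, so $|Q_T|\le N$. Hence $\pi_n\to0$.

In Case 1, $|Q_T|\le M=N$ always. By (17), apart from an event of probability $o(1)$, sure screening requires $j$ to meet feature 1 before the final. Given the past, they meet at stage $t$ with probability at most $1/J_t$. Since $J_{T-i}\ge2^{i-1}M/k\ge2^i$, the probability of a meeting is at most

$$1-\prod_{t<T}(1-1/J_t)\le\min(3/4,\ 2k/M).\qquad∎$$

### Proof of Theorem 2

For (i), use the coefficients of Case 1. Apply Lemma 4 with $\varsigma=\tau$, $\alpha=\alpha_2$ and $N=K-s+1$. By (15) and $\|x_l\|^2=n\{1+O(r)\}$, w.h.p. more than $K-s$ non-causal features outrank a causal one.

The other two parts use the following lemma.

**Lemma 5:** *Let $V$ be a set of at least $P/3$ features whose causal part $A$ is uniformly distributed among the subsets of a given size. Suppose $e^A$ is $N(0,\sigma_A^2I)$ and is independent of $A$ and of the columns in $V$. Suppose also that, given $A$, the assumptions of Lemma 4 hold. Then any list $B\subseteq V$ with $|B|\le|A|+N-1$, computed from $y$ and the columns in $V$, contains $A$ with probability $o(1)$.*

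*Proof.* Let $\Pi$ be the posterior distribution of $A$ given $y$ and the columns in $V$. Call a candidate set $D$ *replaceable* if there are $j\in D$ and at least $NL$ indices $l\in V\setminus D$ such that exchanging $j$ for $l$ does not decrease $\Pi$.

For the true set, this exchange alters the residual sum of squares by

$$\|e^A+a(x_j-x_l)\|^2-\|e^A\|^2=2an\{z_j^A-z_l^A+O(ar)\}.$$

By Lemma 4, the true set is therefore replaceable w.h.p.

Each replaceable $D\subseteq B$ has at least $N(L-1)$ such exchanges with $l\notin B$. A resulting set $D'$ arises from at most $N$ exchanges, since $l$ is the only element of $D'\setminus B$ and $j\in B\setminus D'$. Summing posterior probabilities over all these exchanges gives

$$N(L-1)\,\Pi\{D:D\subseteq B,\ D\text{ replaceable}\}\le N.$$

Taking expectations, $\Pr(A\subseteq B)\le1/(L-1)+o(1)$. ∎

For (ii), place $s$ coefficients equal to $a$ uniformly at random. Apply Lemma 5 with $V=\{1,\dots,P\}$ and $N=K-s+1$. The infimum $\pi_n$ is at most the average success probability under this prior.

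For (iii), by (ii) we may assume $\mu<\tau(\alpha_1+\gamma)$. Place the coefficients of Case 1 uniformly at random. Let $V$ be the union of the blocks that do not contain the strong feature, and let $A=V\cap\mathcal S_0$. Then $|V|\ge P/3$.

The expected number of weak features outside $V$ is at most $(s-1)/J$. By Markov's inequality, $|A|\ge(s-1)/L$ with probability at least $1-1/J-o(1)$. On that event, $A$ is nonempty and $|A|=P^{\gamma^2/2+o(1)}$.

Condition on the blocks and on the coefficients outside $V$. Then $A$ is uniform among the subsets of $V$ of its size. The vector $e^A$ is normal, is independent of $A$ and of the columns in $V$, and has $\sigma_A\to\tau$. The nominees from $V$ number at most $M$ and depend only on $y$ and those columns. By Lemma 5 with $N=M$, they contain $A$ with probability $o(1)$. Hence $\pi_n\le1/J+o(1)$. ∎
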